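# The Limits of Looking Ahead: Sharp Rejection Rates for Noise-Sharing Prediction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Prospective Forcing trains heads to predict a future video chunk from the current representation and that chunk's pre-sampled noise. We determine how well such heads can perform in an idealized model: chunks in $\mathbb R^d$, $d\ge2$, are generated one at a time, the backbone samples the teacher exactly, capacity is unlimited, and an ideal verifier checks $M$ candidates. Let $v$ bound the Wasserstein variance of the target law given the head's input, in units of the squared acceptance radius. If the backbone can read the head's input, the optimal rejection probability for the worst teacher has order $vM^{-2/d}$. If it cannot, the order is $\sqrt{dv}$ for one candidate and $v/(M^{2/d}-1)$ for $M\ge2$, with all rates capped at one. We obtain the exact leading constant when $1\ll\log M\ll d$. For bounded chunks, a second candidate also squares the worst-case alignment loss, up to logarithms. Finally, we construct a smooth stationary teacher whose true state, used as the representation, forces constant alignment loss, while two consecutive states achieve $O(1/d)$.

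## 1 Introduction

> *"It's a poor sort of memory that only works backwards."*
>
> — Lewis Carroll, *Through the Looking-Glass*

An autoregressive video generator can draw the noise of a chunk long before it generates that chunk. Prospective Forcing (Shen et al., 2026) gives this noise to lightweight heads and trains them to reproduce the backbone's later output. A verifier may then accept a candidate prediction and skip a backbone pass. The reported system uses two candidates and accepts 32.1% of its proposals. Its theory assumes zero alignment loss and concludes that the representation identifies the latent state. This leaves open how small the loss can be and how much more candidates can help.

Distribution matching fixes the law of a chunk, but it does not fix the map from noise to chunk. A lower bound must therefore cover every way of using the noise. We show that the answer depends on whether the backbone still sees what the head saw. If it does, it can steer its sample toward the prediction without changing the law. If it does not, as with a one-chunk cache and a head at offset two, a single noise map must serve all possible earlier inputs. We determine the worst-case cost of this restriction.

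We make three contributions, all for exact backbones of unlimited capacity that generate one chunk at a time. First, we find the worst-case rejection probability under an ideal verifier, up to universal constants, for every $d\ge2$ and every number of candidates. For a growing, subexponential number of candidates we also find the leading constant. Second, for bounded chunks we construct a two-candidate head whose squared error is linear in the Wasserstein variance, up to dimensional and logarithmic factors. One candidate can guarantee only the square root. Third, we give a teacher that meets the identifiability assumptions of Shen et al., but whose true state is worse for alignment than a two-state representation by a factor $\Omega(d)$.

## 2 Related Work

**Future prediction and speculation.** Shen et al. (2026) prove identifiability under exact alignment and give no bounds on attainable loss or acceptance. Qiang et al. (2026) define a total variation floor for parallel token drafting, where verification sees the draft. Our floor is its Wasserstein analogue. Shared noise is used for token speculation by Daliri et al. (2025), with lists by Rowan et al. (2025), and for choosing candidates by Zeng and Zanette (2026). These works concern exact matches of tokens. Here the laws may be mutually singular, and a match means proximity.

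**Simultaneous couplings.** The closest work is Li and Anantharam (2019), who couple all laws on $\mathbb R^d$ at once. For the cost $|x-y|^q$ with $0<q<1$, the best ratio to optimal transport is $\Theta(d^{q/2})$. For $q\ge1$ and $d\ge2$, no finite ratio exists. We build on their sequential version of the Poisson representation of Li and El Gamal (2018), and on the rank calculation behind the Poisson matching lemma (Li and Anantharam, 2021). Our one-candidate upper bounds are essentially applications of their method. The main new results are the Wasserstein bounds for two or more candidates, the matching lower bounds on rejection, and the sharp constant.

**Rounding and lattices.** Combining a smooth kernel with correlated sampling goes back to Raz (2008) and Kindler et al. (2008). Uniform measures on cosets of a code appear in the non-embeddability results of Khot and Naor (2006). Lattices with bounded list size are studied by Zhang and Vatedka (2022). We prove the version we need by the linear independence argument of Zyablov and Pinsker (1981).

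## 3 Preliminaries

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide universal constants, $|\cdot|$ is the Euclidean norm, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.

**Look-ahead problems.** A head at offset $k$ predicts the chunk $x_t$ from a representation at time $t-k$ and the noise $\epsilon_t$. It does not see the noise of the intermediate chunks. With one denoising step, $x_t$ is $\epsilon_t$ minus the velocity, so chunk error equals velocity error.

A *look-ahead problem* consists of a pair $(H,S)$ of random elements of standard Borel spaces and a conditional law $\mu_S$ on $\mathbb R^d$. Here $H$ is the head's input and $S$ is the backbone's context. The noise $\epsilon$ is independent of $(H,S)$. It may have any standard Borel law, since every such law is a measurable image of a Gaussian.

A *short-context* backbone outputs $X=f(S,\epsilon)$, and a *long-context* backbone outputs $X=f(H,S,\epsilon)$. In both cases $X$ must have law $\mu_S$ given $(H,S)$. A head outputs $M$ candidates, with error
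$$\mathcal E=\min_{m\le M}|X-G_m(H,\epsilon)|.$$
An ideal verifier with radius $r$ rejects when $\mathcal E>r$.

For a Markov teacher, the offset-two head has $H=x_{t-2}$ and $S=x_{t-1}$. Conversely, every look-ahead problem arises from a three-chunk Markov teacher, after encoding $H$ and $S$ as points of $\mathbb R^d$.

**The Wasserstein floor.** Define the Wasserstein variance
$$V=\inf_\nu\ \mathbb E\,W_2^2(\mu_S,\nu_H),$$
where $\nu$ ranges over conditional laws given $H$. This is the optimal value of $\mathbb E\mathcal E^2$ for a long-context backbone with one candidate. Indeed, given $(H,S)$, the pair $(X,G_1)$ couples $\mu_S$ with a law that depends only on $H$. Conversely, the head can draw $G_1\sim\nu_H$, and the backbone can recompute $G_1$ and draw $X$ from an optimal coupling. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22).

**Regular teachers.** We call a teacher *regular* if it satisfies the assumptions on the true process in Theorem 1 of Shen et al., with lag one. Its states form a time-homogeneous Markov chain on a product of open intervals, with positive marginal and transition densities. Chunks are conditionally independent given the states, and each depends on at most the last two states. A window of two chunks has a positive density on an open set, where a surjective $C^3$ submersion recovers the state. Distinct states give distinct conditional densities for the next two chunks.

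## 4 Looking Ahead with Poisson Races

We now describe the samplers behind the upper bounds. Write $\mu=\mu_S$ and $\nu=\nu_H$.

**Shared races.** A *race* is a unit-intensity Poisson process of points $(y,z)\in\mathbb R^d\times(0,\infty)$. For a density $p$, the *$p$-time* of a point is $z/p(y)$. The finite $p$-times form a unit-rate Poisson process, and their locations are independent draws from $p$. The *$p$-winner* is the point with the smallest $p$-time. If $e_1<e_2$ are the two smallest $q$-times, the *$q$-gap* $1-e_1/e_2$ is uniform on $(0,1)$.

**Candidate generation.** For a parameter $a\ge2$, let
$$\phi(y)\propto(1-|y|^2)_+^a,\qquad p=\mu*\phi,\qquad q=\nu*\phi.$$
The backbone takes the location $Y$ of the $p$-winner. It then draws $X$ from the posterior of $\mu$ given $X+N=Y$, where $N\sim\phi$. Thus $X\sim\mu$ and $|X-Y|\le1$. The head lists the locations with the $M$ smallest $q$-times.

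**Multiscale candidates.** To control squared error, suppose $\mu$ and $\nu$ are supported in the unit ball. Consider observations $Y_j=X+2^{-j}N_j$ for $j=1,\dots,J$, with independent $N_j\sim\phi$ and $a=d$. The noise is now a tree of depth $J$. Each internal node carries an independent race, whose points are its children.

At a node reached through locations $y_{<j}$, let $p$ and $q$ be the conditional densities of $Y_j$ under $X\sim\mu$ and $X\sim\nu$. Any fixed density is used where a conditional is undefined. The backbone follows $p$-winners and draws $X$ from the final posterior.

The head's first path follows $q$-winners. Its second path does the same, except at the level where the first path has its smallest $q$-gap. There it takes the runner-up. The candidates are the posterior means under $\nu$ for these two paths.

## 5 Theoretical Guarantees

Let $\mathsf R(d,M,v)$ be the supremum, over problems with $V\le vr^2$, of the infimum of $\mathbb P(\mathcal E>r)$ over short-context backbones and heads. By scaling, it does not depend on $r$. Define $\mathsf R^{\rm long}$ in the same way for long-context backbones.

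**Theorem 1 (Optimal rejection rates).** *Let $d\ge2$, $M\ge1$ and $v>0$.*

*(a) With long context, $\mathsf R^{\rm long}(d,M,v)\asymp\min\{1,vM^{-2/d}\}$.*

*(b) With short context,*
$$\mathsf R(d,1,v)\asymp\min\{1,\sqrt{dv}\},\qquad \mathsf R(d,M,v)\asymp\min\Big\{1,\frac{v}{M^{2/d}-1}\Big\}\quad(M\ge2).$$

*(c) If $M\to\infty$ and $\log M=o(d)$, then uniformly in $v$,*
$$\mathsf R(d,M,v)=(1+o(1))\min\Big\{1,\frac{dv}{2\log M}\Big\}.$$

The second candidate therefore squares the worst-case rejection rate. Further candidates, up to $2^d$ of them, gain only a factor $\log M$. In the regime of (c), nontrivial acceptance begins at $\log M\sim dv/2$. For small $v$, a short-context system needs $e^{\Omega(d)}$ candidates to match a long-context system with one.

Next, let $\mathsf A(d,M,v)$ be the supremum, over problems supported in the unit ball with $V\le v$, of the optimal short-context loss $\mathbb E\mathcal E^2$. After rescaling, this is the per-coordinate loss for chunks of norm at most $\sqrt d$.

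**Theorem 2 (Alignment loss).** *For $d\ge2$ and $v>0$,*
$$\mathsf A(d,1,v)\asymp\min\{1,\sqrt{dv}\},\qquad \min\{1,dv\}\lesssim\mathsf A(d,2,v)\lesssim dv\,\log^2\Big(2+\frac1{dv}\Big).$$

The obstruction also occurs for regular teachers, even when the backbone has unlimited context. For a representation $\hat s_t$ and single-candidate heads at offsets $k=1,2$, write
$$\mathcal L_k=\tfrac1d\,\mathbb E\,|x_t-G^{(k)}(\hat s_{t-k},\epsilon_t)|^2.$$
Call a generator *exact* if its chunks have the teacher's law and $\epsilon_t$ is independent of $x_{<t}$.

**Theorem 3 (The true state can be a poor representation).** *For every even $d\ge10^5$, there is a stationary regular teacher with states $s_t$ and chunks $|x_t|^2\le d$ such that:*

1. *If $\hat s_t$ is a function of $x_t$, in particular any function of $s_t$, then every exact generator and all heads satisfy $\mathcal L_1+\mathcal L_2\ge10^{-3}$.*
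2. *If $\hat s_t=(s_{t-1},s_t)$, then some exact generator and heads satisfy $\mathcal L_1=0$ and $\mathcal L_2\le134/d$.*

**Discussion on assumptions.** Like the theory of Shen et al., our analysis assumes a single-chunk window and exact distribution matching. The lower bounds hold for all measurable maps, so they do not depend on training. Theorems 1 and 2 are worst-case statements over teachers that need not be stationary. Shen et al. attach candidates only to the first head and verify in feature space. Our short-context bounds concern chunk error for heads whose input the backbone no longer sees, so they do not predict the reported acceptance rate. Theorem 3 does not contradict their theorem. It shows that minimizing alignment loss can favor a representation larger than the state.

## 6 Conclusion

In the idealized model, the rejection rates of Theorem 1 cannot be improved by any choice of backbone or head. The large worst-case gains come from a second candidate and from a context that reaches back to the head's input. **Limitations.** We make no efficiency claim for the samplers and do not treat rolling windows of several chunks. The two-candidate bounds in Theorem 2 differ by a squared logarithm.

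## References

- M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. ISIT, 2025.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.
- C. T. Li, V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- E. Lieb, M. Loss. *Analysis*, 2nd ed. AMS, 2001.
- X. Qiang et al. Beyond parallel blindness: information floors and model gaps in block drafting. arXiv:2608.27339, 2026.
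- R. Raz. A counterexample to strong parallel repetition. FOCS, 2008.
- C. A. Rogers. Mean values over the space of lattices. *Acta Math.*, 1955.
- J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632, 2025.
- Y. Shen et al. Prospective Forcing: learning to look ahead for autoregressive long video diffusion. arXiv:2610.14654, 2026.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- F. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 1980.
- G. Zeng, A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891, 2026.
- Y. Zhang, S. Vatedka. List decoding random Euclidean codes and infinite constellations. *IEEE Trans. Inf. Theory*, 2022.
- V. Zyablov, M. Pinsker. List concatenated decoding. *Probl. Peredachi Inf.*, 1981.

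## A Proof of Theorem 1

### A.1 Upper bounds

We first analyze one race, and then relate it to Wasserstein distance. For densities $p,q$, let $T$ be their total variation distance and let $h^2=\int(\sqrt p-\sqrt q)^2$. Let $Y$ be the location of the $p$-winner, and put
$$\lambda=q(Y)/p(Y),\qquad u=(1-\lambda)_+.$$
Then $\mathbb Eu=T$. Also $\mathbb Eu^2\le4h^2$, because $u\le2|1-\sqrt\lambda|$.

**Lemma 1 (Ranks and gaps).** *Let $K$ count the points whose $q$-time is smaller than that of the $p$-winner, with $K=\infty$ if $\lambda=0$. Let $g$ be the $q$-gap.*

*(i) $\mathbb P(K\ge m\mid Y)=b^m$, where $b\le(u+T)/(1+T)$. In particular, $\mathbb Eb\le2T$ and $\|b\|_2\le4h$.*

*(ii) $\mathbb P(K=0,\ g\le c\mid Y)\le2c$ for every $c\ge0$.*

*(iii) $\mathbb E[g\mathbf 1_{K=1}]\le20h^2$.*

*Proof.* If $\lambda=0$, take $b=1$. This case contributes nothing to (ii) and (iii), so assume $\lambda>0$.

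The winner's $p$-time $w$ is standard exponential and independent of $Y$, and its $q$-time is $w/\lambda$. Given $(Y,w)$, the other points form a Poisson process on $\{z>wp(y)\}$. The number of them with $q$-time below $cw/\lambda$ is Poisson with mean $w\alpha_c$, where
$$\alpha_c=\int(cq/\lambda-p)_+.$$

(i) Averaging over $w$ gives a geometric law with $b=\alpha_1/(1+\alpha_1)$. The claims follow from
$$1+\alpha_1=\int\max(p,q/\lambda)\le\frac{1+T}{1-u}.$$

(ii) We may assume $c\le1/2$. Given $w$, the event $K=0$ has probability $e^{-w\alpha_1}$. To have $g\le c$ as well, some point must have $q$-time in $(w/\lambda,\ w/(\lambda(1-c))]$. This event is independent of $K=0$ and has probability at most $2cw/\lambda$. Averaging gives $2c/(\lambda(1+\alpha_1)^2)$, which is at most $2c$ since $1+\alpha_1\ge\max\{1,1/\lambda\}$.

(iii) If $K=1$ and $g>1-c$, some point has $q$-time below $cw/\lambda$. Given $Y$, this has probability at most $\alpha_c$. Hence
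$$\mathbb E[g\mathbf 1_{K=1}\mid Y]\le\int_0^1\alpha_c\,dc=\int\frac{(q/\lambda-p)_+^2}{2q/\lambda}\le2\int\big(\sqrt{q/\lambda}-\sqrt p\big)_+^2\le4(\lambda^{-1/2}-1)_+^2+4h^2.$$
For $\lambda\ge1/2$ this is at most $4u^2+4h^2$. For $\lambda<1/2$ we have $g\le1\le4u^2$. Taking expectations proves the claim. ∎

**Lemma 2 (Smoothing).** *Let $p=\mu*\phi$, $q=\nu*\phi$ and $\kappa=(a+d/2)W_2^2(\mu,\nu)$. There is a random variable $\tilde\lambda\ge0$ such that $\mathbb E\psi(\lambda)\le\mathbb E\psi(\tilde\lambda)$ for every convex nonincreasing $\psi\ge0$, and*
$$\mathbb E(1-\tilde\lambda)_+^2\le10\kappa,\qquad \mathbb P(\tilde\lambda<e^{-\ell})\le\frac{\kappa}{(1-\eta)\ell'}+\frac{4\kappa}{\eta^2\ell'^2}$$
*for all $\ell>0$ and $\eta\in(0,1)$, where $\ell'=\ell/(1+\ell/a)$. Consequently $T^2\le10\kappa$ and $h^2\le20\kappa$.*

*Proof.* Let $(X,X')$ be an optimal coupling of $\mu$ and $\nu$, independent of $N\sim\phi$. Put $\Delta=X-X'$, $Y=X+N$ and $\tilde\lambda=\phi(N+\Delta)/\phi(N)$. Then $\mathbb E[\tilde\lambda\mid Y]\le q(Y)/p(Y)$, so the first claim follows from Jensen's inequality.

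With $B=1-|N|^2$, we have
$$\tilde\lambda=\Big(1-\frac{Z_1+Z_2}{a}\Big)_+^a,\qquad Z_1=\frac{a|\Delta|^2}{B},\qquad Z_2=\frac{2a\langle N,\Delta\rangle}{B}.$$
The variable $B$ has law $\mathrm{Beta}(a+1,d/2)$, so
$$\mathbb E\frac1B=\frac{a+d/2}{a},\qquad \mathbb E\frac{1-B}{B^2}=\frac{(d/2)(a+d/2)}{a(a-1)}.$$
By rotation invariance, $\mathbb EZ_1=\kappa$ and $\mathbb EZ_2^2=2a\kappa/(a-1)\le4\kappa$.

Bernoulli's inequality gives $(1-\tilde\lambda)_+\le\min\{1,Z_1\}+|Z_2|$, whose second moment is at most $2\kappa+8\kappa$. If $\tilde\lambda<e^{-\ell}$, then $Z_1+Z_2>a(1-e^{-\ell/a})\ge\ell'$. So either $Z_1>(1-\eta)\ell'$ or $Z_2>\eta\ell'$, and Markov's inequality gives the tail bound.

Finally, $T^2\le\mathbb Eu^2\le10\kappa$. The part of $h^2$ coming from $\{q\le p\}$ is at most $\mathbb Eu^2$. Exchanging $\mu$ and $\nu$ bounds the other part. ∎

Take $r=1$. All upper bounds below are continuous in $v$, so we may fix $\nu$ with $\mathbb EW_2^2(\mu_S,\nu_H)\le v$. We also use the volume bound that $m$ unit balls suffice to cover a ball of radius $m^{1/d}/3$.

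**Long context.** Use the optimal coupling from Section 3, and place the candidates so that their unit balls cover the ball of radius $M^{1/d}/3$ around the prediction. Markov's inequality gives rejection probability at most $9vM^{-2/d}$.

**One candidate.** The single-race sampler rejects only if $K\ge M$. For $M=1$ and $a=d$, this has conditional probability at most $2T\le2\sqrt{10\kappa}$. Averaging over $(H,S)$ gives $O(\sqrt{dv})$.

**Several candidates.** Let $M\ge2$ and define the convex nonincreasing function
$$\psi(x)=\Big(\frac{(1-x)_++T}{1+T}\Big)^M.$$
Lemmas 1 and 2 give $\mathbb P(K\ge M)\le\mathbb E\psi(\tilde\lambda)$. Put $\ell=(1-\eta)\log M$. For $x\ge e^{-\ell}$, the fraction defining $\psi$ is at most $1-e^{-\ell}/2$. Applying this to $M-2$ of the factors gives
$$\psi(x)\le4\big((1-x)_++T\big)^2e^{-M^\eta/2}.$$
Elsewhere $\psi\le1$. By Lemma 2, after averaging over $(H,S)$,
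$$\mathbb P(\mathcal E>1)\le\Big(a+\frac d2\Big)v\left[\frac1{(1-\eta)\ell'}+\frac4{\eta^2\ell'^2}+160e^{-M^\eta/2}\right].\tag{1}$$

For $M\le2^d$, take $a=d$ and $\eta=1/2$. Then (1) is $O(dv/\log M)$, and $M^{2/d}-1\asymp(\log M)/d$ in this range.

For $M>2^d$, let $m=\lfloor M/2^d\rfloor$. Apply the previous case with $2^d$ candidates and radius $m^{1/d}/3$, and replace each candidate by the centers of $m$ covering unit balls. The rejection probability is $O(vm^{-2/d})=O(vM^{-2/d})$.

For (c), take $a=\sqrt{d\log M}$ and fix $\eta$. Since $\log M\ll a\ll d$, the right side of (1) equals $(1+o(1))(1-\eta)^{-2}dv/(2\log M)$. Now let $\eta\to0$.

### A.2 Lower bounds up to constants

**Ball example.** Let $r=1$, let $H$ be constant, and let $\mu_S$ be the point mass at $S$. Put $\beta=\min\{1,v(2M)^{-2/d}\}$. With probability $\beta$, let $S$ be uniform in the ball of radius $(2M)^{1/d}$, and otherwise let $S=0$.

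Then $V\le v$. Any $M$ unit balls cover at most half of the large ball, so both kinds of backbone have rejection probability at least $\beta/2$. This completes (a).

**Coset problems.** Let $\mathbb T$ be a flat $n$-dimensional torus, $\Gamma$ a finite subgroup, and $\Phi:\mathbb T\to\mathbb R^d$ a continuous map. Take independent variables $\theta$ uniform on $\mathbb T$, $\Delta\sim\mathcal N(0,\tau^2I_n)$ and $\xi\sim\mathrm{Bernoulli}(\beta)$. Set
$$S=\theta+\Gamma,\qquad H=S+\xi\Delta,$$
and let $\mu_S$ be the image under $\Phi$ of the uniform law on the coset $S$. Choosing $\nu_H=\mu_H$ shows that
$$V\le\beta\,\mathbb E|\Phi(\theta+\Delta)-\Phi(\theta)|^2.\tag{2}$$

**Lemma 3 (Fixed noise selects a fundamental domain).** *Let $r,r'>0$ and let $\mathbb T_0\subseteq\mathbb T$ be Borel. Suppose that, for every coset, $\Phi$ maps at most $L$ of its points in $\mathbb T_0$ into any closed ball of radius $r+r'$. Let $X=f(S,\epsilon)\in\Phi(S)$, and fix a head with $M$ candidates. After enlarging $\epsilon$, there are a point $\hat\theta\in S$ with $\Phi(\hat\theta)=X$ and sets $D,A\subseteq\mathbb T$ depending only on $\epsilon$ such that:*

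1. *$\operatorname{vol}D=\operatorname{vol}\mathbb T/|\Gamma|$ and $\operatorname{vol}A\le ML\operatorname{vol}D$.*
2. *Given $\epsilon$, the point $\hat\theta$ is uniform on $D$ and independent of $(\xi,\Delta)$.*
3. *If $\xi=1$, $\mathcal E\le r$, $\hat\theta+\Delta\in\mathbb T_0$ and $|\Phi(\hat\theta+\Delta)-X|\le r'$, then $\hat\theta+\Delta\in A$.*

*If $X$ has conditional law $\mu_S$, then $\hat\theta$ is also unconditionally uniform on $\mathbb T$.*

*Proof.* Choose $\hat\theta$ uniformly among the preimages of $X$ in $S$, and append the required randomness to $\epsilon$. This gives the last claim. For fixed $\epsilon$, the rule picks one point from each coset. Let $D$ be the set of picked points. Its volume and claim 2 follow because $S$ is uniform and independent of $(\epsilon,\xi,\Delta)$. Put
$$A=\Big\{\theta'\in\mathbb T_0:\ \min_m|\Phi(\theta')-G_m(\theta'+\Gamma,\epsilon)|\le r+r'\Big\}.$$
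Each coset meets $A$ in at most $ML$ points, which gives the volume bound. When $\xi=1$ we have $H=\hat\theta+\Delta+\Gamma$, so claim 3 is the triangle inequality. ∎

**Code example.** Let $n=\lfloor d/2\rfloor$, $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$ and $\Phi(\theta)=(e^{i\theta_j})_{j\le n}\in\mathbb C^n\subseteq\mathbb R^d$. Let $\Gamma=\pi\mathcal C$, where $\mathcal C$ is a maximal binary linear code of distance at least $n/4$. By maximality, Hamming balls of radius $n/4$ around the codewords cover the cube. The entropy bound for these balls gives $|\Gamma|\ge e^{n/8}$.

The map $\Phi$ is 1-Lipschitz, and distinct points of a coset have images at least $\sqrt n$ apart. Thus Lemma 3 applies with $\mathbb T_0=\mathbb T$, $r=r'=\sqrt n/5$ and $L=1$. With (2) and Markov's inequality for $|\Delta|^2$, it gives
$$\frac V{r^2}\le25\beta\tau^2,\qquad \mathbb P(\mathcal E>r)\ge\beta\big(\mathbb E\zeta-25\tau^2\big),\tag{3}$$
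where $\zeta=\mathbb P(\theta+\Delta\notin A\mid\theta\in D)$ is computed for fixed $D$ and $A$.

Let $\rho=e^{-\tau^2/2}$. Convolution with $\mathcal N(0,\tau^2)$ is a contraction from $L^{1+\rho}$ to $L^{1+1/\rho}$ of the circle with its uniform probability measure (Weissler, 1980). This tensorizes to $\mathbb T$. Hölder's inequality then gives
$$1-\zeta\le|\Gamma|\Big(\frac M{|\Gamma|^2}\Big)^{1/(1+\rho)}\le\big(Me^{-n(1-\rho)/8}\big)^{1/(1+\rho)}.\tag{4}$$
Note that $1-\rho\ge\tau^2/3$ when $\tau\le1$. For any $M\ge1$, (3) and (4) therefore show that
$$\tau^2=\frac{24\log(16M)}n\le\frac1{100}\quad\Longrightarrow\quad\mathbb P(\mathcal E>r)\ge\frac\beta2.\tag{5}$$
This used only that $X\in\Phi(S)$.

**Several candidates.** Let $M\ge2$. If $n\ge2400\log(16M)$, apply (5) with $\beta=\min\{1,v/(25\tau^2)\}$. This gives $\mathsf R\gtrsim\min\{1,dv/\log M\}$, which suffices because $M^{2/d}-1\ge2(\log M)/d$. Otherwise $\log M\gtrsim d$, so $M^{2/d}-1\asymp M^{2/d}$ and the ball example suffices.

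**One candidate.** Take $\beta=1$ and $\tau=\min\{\sqrt v/5,\ 10^{-4}n^{-1/2}\}$. The pair $(\theta,\theta+\Delta)$ is exchangeable and $\operatorname{vol}A\le\operatorname{vol}D$. Therefore
$$\mathbb P(\theta\in A,\ \theta+\Delta\notin D)\le\mathbb P(\theta\in D,\ \theta+\Delta\notin A)=\zeta\,\mathbb P(\theta\in D).$$
Let $m=\lceil1/(\tau\sqrt n)\rceil$. If $\theta\in D$ and $\theta+2m\Delta\notin D$, then the sequence $\theta+j\Delta$ fails at some step to alternate between $D$ and $A$. Each consecutive pair has the law of $(\theta,\theta+\Delta)$, so
$$\mathbb P(\theta+2m\Delta\notin D\mid\theta\in D)\le2m\zeta.$$
The step $2m\Delta$ has variance at least $1/n$ per coordinate. By (4) with $A=D$, the left side is at least $1-e^{-1/48}$. Since $m\le2/(\tau\sqrt n)$, we obtain $\zeta\ge\tau\sqrt n/200$. By (3), the rejection probability is at least $\tau\sqrt n/400\gtrsim\min\{1,\sqrt{dv}\}$. This completes (b).

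### A.3 The sharp lower bound

The code example loses constants by using half the dimensions and by requiring $L=1$. We now remove both losses.

**Lemma 4 (Lattices with bounded lists).** *For each $\eta\in(0,1/10)$ there is $L$ with the following property. For all large $n$, some lattice $\Lambda\subset\mathbb Q^n$ has at most $L$ points in every closed ball of radius $(1-3\eta)r_*$, where $r_*$ is the radius of a ball of volume $\det\Lambda$.*

*Proof.* We use the Siegel–Rogers formula (Rogers, 1955). For a Haar-random lattice of determinant one and $k<n$, the expected number of linearly independent $k$-tuples of lattice vectors in a Borel set $B$ is $(\operatorname{vol}B)^k$.

Choose $k$ with $(3/\eta)(1-\eta)^k\le1/2$. Take an $\eta r_*$-net of $B(0,r_*)$ with at most $(3/\eta)^n$ points. With probability at least $1-2^{1-n}$, no nonzero lattice vector has length at most $r_*/2$, and no ball of radius $(1-\eta)r_*$ centered in the net contains $k$ independent lattice vectors.

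Fix such a lattice and a ball of radius $(1-2\eta)r_*$ that meets it. After a lattice translation, the ball contains $0$, so it lies inside one of the balls centered in the net. Its lattice points thus lie in a subspace of dimension less than $k$. They are $r_*/2$-separated, so there are at most $L=5^k$ of them. A sufficiently small perturbation of the basis makes the lattice rational and preserves the bound at radius $(1-3\eta)r_*$. ∎

Fix $\eta$, put $n=d-1$, and take $\Lambda$ from Lemma 4. Let $Q$ be a large integer with $Q\mathbb Z^n\subseteq\Lambda$. Set $\mathbb T=\mathbb R^n/2Q\mathbb Z^n$, identified with $[-Q,Q)^n$, and $\Gamma=\Lambda/2Q\mathbb Z^n$. We fold the torus into $\mathbb R^{n+1}$ by
$$\Phi(\theta)=\Big(|\theta_1|,\dots,|\theta_n|,\ r_*\sum_{j=1}^n2^j\chi(\theta_j)\Big),\qquad\chi(x)=\operatorname{sign}(x)\min\{1,|x|,Q-|x|\}.$$
This map is Lipschitz on $\mathbb T$, with a constant independent of $Q$.

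Let $\mathbb T_0$ be the union of the $2^n$ cubes on which $1\le|\theta_j|\le Q-1$ for all $j$. On each cube $\Phi$ is an isometry, and the images of different cubes are at least $4r_*$ apart. Hence Lemma 3 applies with $r=(1-4\eta)r_*$ and $r'=\eta r_*$. Choose
$$\tau^2=2(1+\eta)r_*^2\,\frac{\log M}{n^2}.$$

Since $\hat\theta$ is uniform, the segment from $\hat\theta$ to $\hat\theta+\Delta$ lies in one cube with probability tending to one as $Q\to\infty$. Choose $Q$ so large that this fails with probability at most $1/n$. By dominated convergence in (2), we may also ensure $V\le(1+\eta)\beta n\tau^2$.

Now regard $D$ and $A$ as subsets of $\mathbb R^n$. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) states that, for a centered isotropic Gaussian density $\gamma$, the integral $\int_D\int_A\gamma(y-x)\,dy\,dx$ does not decrease when $D$ and $A$ are replaced by centered balls of the same volumes. With $U$ uniform in $B(0,r_*)$, Lemma 3 therefore gives
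$$\mathbb P(\mathcal E\le r\mid\xi=1)\le\frac1n+\mathbb P(|\Delta|>\eta r_*)+\mathbb P\big(|U+\Delta|\le(ML)^{1/n}r_*\big).\tag{6}$$

The second term tends to zero because $\log M=o(n)$. For the third, we have
$$n\Big(\frac{|U|^2}{r_*^2}-1\Big)=O_{\mathbb P}(1),\qquad\frac{n\langle U,\Delta\rangle}{r_*^2}=O_{\mathbb P}(\sqrt{\log M}),\qquad\frac{n|\Delta|^2}{r_*^2}=(2+2\eta+o_{\mathbb P}(1))\log M.$$
On the other hand, $n((ML)^{2/n}-1)=(2+o(1))\log M$, because $L$ is fixed. Thus (6) tends to zero, uniformly over backbones, heads and $\beta$.

The rejection probability is therefore at least $(1-o(1))\beta$. The constraint $V\le vr^2$ permits
$$\beta=\min\Big\{1,\ \frac{(1-4\eta)^2}{(1+\eta)^2}\cdot\frac{nv}{2\log M}\Big\}.$$
Letting $\eta\to0$ completes (c). ∎

## B Proof of Theorem 2

**Lower bounds.** For $M\in\{1,2\}$, every example in Appendix A.2 is supported in the ball of radius $5r$. Scale so that $r=1/5$, and use $\mathbb E\mathcal E^2\ge r^2\,\mathbb P(\mathcal E>r)$.

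**Upper bounds.** The candidate $0$ always has loss at most one. Projection onto the unit ball does not increase Wasserstein distances, so we may take $\nu_H$ supported there. Fix $(H,S)$, put $\omega=\sqrt d\,W_2(\mu,\nu)$, and use the multiscale sampler.

Let $\pi_j$ be the probability that no candidate path agrees with the backbone's path through level $j$. If one does agree, then $X$ and that candidate both lie within $2^{-j}$ of $Y_j$. This also holds for $j=0$, with $Y_0=0$. Hence
$$\mathbb E\mathcal E^2\lesssim4^{-J}+\sum_{j=1}^J4^{-j}\pi_j.\tag{7}$$

Let $P_j$ and $Q_j$ be the laws of $Y_{\le j}$ under $\mu$ and $\nu$. Squared Hellinger distance is jointly convex and subadditive over products. Applying Lemma 2 to point masses at each scale and averaging over an optimal coupling gives $h(P_j,Q_j)\lesssim2^j\omega$.

Let $h_j,K_j,b_j,g_j$ be the quantities of Lemma 1 for the $j$-th race on the backbone's path. Then $\|h_j\|_2$ is the Hellinger distance between $P_j$ and the law that extends $P_{j-1}$ by the conditional density $q$. The latter law is at distance $h(P_{j-1},Q_{j-1})$ from $Q_j$. By the triangle inequality,
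$$\|b_j\|_2\le4\|h_j\|_2\lesssim2^j\omega.\tag{8}$$

With one candidate, $\pi_j\le\sum_{i\le j}\mathbb Eb_i\lesssim2^j\omega$. So (7) is $O(4^{-J}+\omega)$. Averaging over $(H,S)$ and taking $J$ large gives $O(\sqrt{dv})$.

Now consider two candidates. Given $Y_1,\dots,Y_J$, the races on the backbone's path are independent, each with the conditional law used in Lemma 1. Both candidates can fail through level $j$ only in the following two ways.

*Case 1: $\sum_{i\le j}K_i\ge2$.* By Lemma 1(i) and (8), this has probability at most
$$\mathbb E\Big[\sum_{i\le j}b_i^2+\sum_{i<i'\le j}b_ib_{i'}\Big]\le\Big(\sum_{i\le j}\|b_i\|_2\Big)^2\lesssim4^j\omega^2.$$

*Case 2: a single $i\le j$ has $K_i=1$, the other ranks through level $j$ vanish, and the second path branches at a level other than $i$.* Then the first path has a gap at most $g_i$ at some level $k\ne i$.

If $k<i$, that gap is $g_k$ and $K_k=0$. Lemma 1(ii) and conditional independence bound the probability by $2\mathbb E[g_i\mathbf 1_{K_i=1}]$. If $k>i$, that gap is uniform given all races at levels up to $i$, so the probability is at most $\mathbb E[g_i\mathbf 1_{K_i=1}]$. Summing over $i$ and $k$, Lemma 1(iii) and (8) give $O(J4^j\omega^2)$.

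Thus (7) is $O(4^{-J}+J^2\omega^2)$. Average over $(H,S)$ and take $J=\lceil\log_4(2+1/(dv))\rceil$. ∎

## C Proof of Theorem 3

**The teacher.** Use $\mathbb T,\Gamma,\Phi$ from the code example, with $n=d/2$ and $\tau^2=24\log(16)/n\le134/d$. Let $\theta_t$ be the stationary chain
$$\theta_t=\theta_{t-1}+\Delta_t+\gamma_t,$$
where $\Delta_t\sim\mathcal N(0,\tau^2I_n)$ and $\gamma_t$ is uniform on $\Gamma$. Put $x_t=(\varrho_{t,j}e^{i\theta_{t,j}})_{j\le n}$, with radii uniform on $(1,\sqrt2)$. All increments and radii are independent, and $|x_t|^2\le d$.

The coset $S_t=\theta_t+\Gamma$ is a point of $\mathbb R^n/\Lambda$, where $\Lambda=\pi\mathcal C+2\pi\mathbb Z^n$. Let $s_t$ be its coordinates modulo one in a basis of $\Lambda$. Almost surely $s_t\in(0,1)^n$.

**Regularity.** The states form a Markov chain with uniform marginals and a positive wrapped Gaussian transition density. Fix a Borel representative of each coset. Then $x_t$ is a function of $(s_t,w_t)$, where $w_t$ records the radii and the position within the coset. The $w_t$ are independent of one another and of all states, which gives conditional independence of the chunks.

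Let $\mathcal O$ be the set of points in the product of open annuli whose phases have no integer lattice coordinate. This set is open. It is not connected, which the proof of Shen et al. does not require. Windows have positive marginal and predictive densities on $\mathcal O^2$, and the map $x_t\mapsto s_t$ is a smooth surjective submersion on $\mathcal O$. Wrapped Gaussians with distinct centers are distinct, so distinct states have distinct predictive densities.

**Claim 1.** Write $G^{(1)},G^{(2)}$ for the two predictions of $x_t$. Let $\Pi$ be the projection onto the product of closed unit discs. It is 1-Lipschitz, and $\Pi x_t=\Phi(\theta_t)$. Let $\delta$ be the distance from $\Pi x_t$ to $\Phi(S_{t-1})$. Under the teacher's law, $\|\delta\|_2\le\sqrt n\,\tau$.

Let $X$ be a point of $\Phi(S_{t-1})$ nearest to $\Pi G^{(1)}$. Then $|X-\Pi G^{(1)}|\le|x_t-G^{(1)}|+\delta$, so
$$|X-\Pi G^{(2)}|\le2|x_t-G^{(1)}|+|x_t-G^{(2)}|+\delta.\tag{9}$$

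The pair $(H,S)=(S_{t-2},S_{t-1})$ has the law of the code example with $\beta=1$. It is independent of $\epsilon=(\epsilon_t,w_{t-1},w_{t-2})$. Moreover, $X$ is a function of $(S,\epsilon)$, and $\Pi G^{(2)}$ is a function of $(H,\epsilon)$. By (5) with $M=1$,
$$\|X-\Pi G^{(2)}\|_2\ge\frac{\sqrt n}{5\sqrt2}=\frac{\sqrt d}{10}.$$
Taking norms in (9) gives
$$\frac1{10}-\frac\tau{\sqrt2}\le2\sqrt{\mathcal L_1}+\sqrt{\mathcal L_2}\le\sqrt{5(\mathcal L_1+\mathcal L_2)}.$$
For $d\ge10^5$ the left side exceeds $0.074$, so $\mathcal L_1+\mathcal L_2\ge10^{-3}$.

**Claim 2.** Let $\mu_S$ now denote the law of $x_t$ given $S_{t-1}=S$. Rotating the phases by $\Delta_{t-1}$ carries $\mu_{S_{t-2}}$ to $\mu_{S_{t-1}}$, at squared cost at most $2|\Delta_{t-1}|^2$. Therefore
$$\mathbb EW_2^2(\mu_{S_{t-1}},\mu_{S_{t-2}})\le d\tau^2.$$
At every step, use the long-context backbone of Section 3 with $\nu_H=\mu_{S_{t-2}}$. This generator is exact, and its offset-two head has $\mathcal L_2\le\tau^2\le134/d$. Its output is a function of $(s_{t-2},s_{t-1},\epsilon_t)=(\hat s_{t-1},\epsilon_t)$, so the offset-one head can reproduce it and $\mathcal L_1=0$. ∎
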